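\documentclass[aps,prl,reprint,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Av}[1]{\bigl\langle #1\bigr\rangle}

\begin{document}

\title{The Ericson Transition from the Law of Large Numbers:\\ A Short Derivation for Broken Time--Reversal Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When resonances overlap strongly, the off--diagonal elements of a chaotic scattering matrix become Gaussian. For Hamiltonians from the Gaussian Unitary Ensemble in the limit of large dimension, this law and its first correction were recently derived from a supersymmetric integral. We give an elementary proof that starts from the known description of the same model by a Haar distributed unitary matrix. Each off--diagonal element is distributed exactly like an explicit ratio of almost Gaussian variables, and the Ericson law is the law of large numbers for the denominator. One Taylor expansion then gives the corrections to the densities and to all moments. The error bounds hold when the sum of the transmission coefficients is large and are otherwise uniform in the number and strength of the channels. We recover the known formulae and find one more first--order term, which matters when many channels are strongly coupled.
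\end{abstract}
\maketitle

\textit{Introduction} --- A chaotic system that can decay into many channels has overlapping resonances, and its cross sections fluctuate randomly. Ericson's theory of this regime~\cite{Ericson} takes the off--diagonal elements of the scattering matrix to be Gaussian; see Ref.~\cite{Agassi} for an early statistical treatment and Ref.~\cite{FS} for a review. For broken time--reversal invariance, K\"ohnes, Che, Dietz and Guhr~\cite{KCDG} derived the Gaussian and its first correction in the Heidelberg approach~\cite{VWZ}. They start from a characteristic function computed with supersymmetry~\cite{Kumar,Nock,Kumar2}. They then lift a singularity of its integrand, replace the channel factor by an exponential, expand every moment with Watson's lemma, resum the moments, and invert a Fourier and a Hankel transform. The same strategy has since been carried out for the other two symmetry classes~\cite{KG}.

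Here we prove the results of Ref.~\cite{KCDG} without any of these steps. We represent a whole column of the scattering matrix by a random vector from which the Gaussian can be read off. Our only input from random matrix theory is the equivalence of the Hamiltonian model with a circular ensemble behind barriers~\cite{Mello,Brouwer,FKN}, a statement about a fixed number of channels.

\textit{Scattering process and Heidelberg approach} --- With $M\ge2$ channels and $N$ bound states, the scattering matrix at energy $E$ is
\begin{align}
S=1-2\pi i\,W^\dagger\bigl(E-H+i\pi WW^\dagger\bigr)^{-1}W .
\end{align}
The $M$ columns of $W$ are orthogonal, with fixed nonzero lengths. The Hamiltonian $H$ belongs to the Gaussian Unitary Ensemble (GUE, $\beta=2$), and $E$ lies inside the semicircle. Throughout, $S$ has the distribution reached for $N\to\infty$ at fixed $M$. The transmission coefficients are $T_c=1-|\av{S_{cc}}|^2\in(0,1]$.

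\textit{Ericson regime and result} --- The overlap of the resonances is measured by the Weisskopf parameter $\Xi$. We set
\begin{align}
\Theta&=2\pi\Xi=\sum_{c}T_c ,\qquad \tau=\frac1\Theta\sum_c T_c^2 ,\notag\\
\kappa&=1-T_a-T_b+\tau/2 ,
\end{align}
for two channels $a\ne b$. The rescaled matrix element and cross section are
\begin{align}
\zeta=\sqrt{\frac{\Theta}{T_aT_b}}\,S_{ab},\qquad \sigma=|\zeta|^2 ,
\end{align}
and $x$ stands for either $\mathrm{Re}\,\zeta$ or $\mathrm{Im}\,\zeta$.

\smallskip
\textbf{Theorem.} \textit{In the model above, $\zeta$ tends in distribution to a standard complex Gaussian as $\Theta\to\infty$. For all fixed integers $K,n\ge0$ and sufficiently large $\Theta$, the densities of $\sigma$ and $x$ are}
\begin{align}
p(\sigma)={}&e^{-\sigma}\Bigl[1+\frac{\kappa}{\Theta}(\sigma^2-4\sigma+2)\Bigr]\notag\\
&+O\bigl(\Theta^{-2}(1+\sigma)^{-K}\bigr),\label{p}\\
P(x)={}&\frac{e^{-x^2}}{\sqrt\pi}\Bigl[1+\frac{\kappa}{4\Theta}(4x^4-12x^2+3)\Bigr]\notag\\
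&+O\bigl(\Theta^{-2}(1+x^2)^{-K}\bigr).\label{P}
\end{align}
\textit{The odd moments of $x$ vanish, and}
\begin{align}
\av{x^{2n}}&=\frac{(2n)!}{4^n\,n!}\Bigl[1+n(n-1)\frac{\kappa}{\Theta}+O(\Theta^{-2})\Bigr],\label{mom}\\
\av{e^{-ikx}}&=e^{-k^2/4}\Bigl[1+\frac{\kappa k^4}{16\,\Theta}\Bigr]+O(\Theta^{-2}).\label{char}
\end{align}
\textit{The implied constants and the threshold for $\Theta$ depend only on $K$ and $n$, not on $M$, the $T_c$, $\sigma$, $x$ or the real variable $k$.}
\smallskip

The expansion continues to every order, see Eq.~\eqref{taylor}.

\textit{Circular ensemble and starting point} --- Let $V$ be Haar distributed on $U(M)$, and let $R=\mathrm{diag}(r_c)$ with $r_c=\sqrt{1-T_c}$. Up to a constant phase, $S_{ab}$ has the same distribution as
\begin{align}
\sqrt{T_aT_b}\,\bigl[(V-R)^{-1}\bigr]_{ab} .\label{start}
\end{align}
This is the standard barrier form of the Poisson kernel~\cite{Brouwer,FKN}; \textit{Appendix A} states the result we quote. We also use one average over a Haar distributed $U\in U(m)$. For any $m\times m$ matrices $A$ and $B$,
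\begin{align}
&\Av{|\det(AU-B)|^2}\notag\\
&\quad=(m+1)\int_0^1\!dv\,\det\bigl[(1-v)AA^\dagger+vBB^\dagger\bigr].\label{det}
\end{align}
This is a case of a formula of Fyodorov and Khoruzhenko~\cite{FK}. It is proved in a few lines in \textit{Appendix B}.

\textit{Exact distribution of a column} --- Put $\Pi(v)=\prod_{c\ne b}(1-vT_c)$, and define the weights
\begin{align}
w_b&=\int_0^1\!dv\,\Pi(v),\notag\\
w_c&=T_c\int_0^1\!dv\,\frac{1-v}{1-vT_c}\,\Pi(v),\quad c\ne b .\label{w}
\end{align}
They sum to one, since the integrands add up to $-\frac{d}{dv}[(1-v)\Pi(v)]$. Related integrals occur in the supersymmetric intensity statistics of Ref.~\cite{FSaf}. Let $z\in\mathbb C^M$ have the density
\begin{align}
\pi^{-M}e^{-|z|^2}\sum_c w_c|z_c|^2 .\label{z}
\end{align}
This is a mixture: an index $c$ is chosen with probability $w_c$, and then all entries of $z$ are independent standard complex Gaussians, except that $|z_c|^2$ is a sum of two independent unit exponentials instead of one.

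\smallskip
\textbf{Proposition.} \textit{Column $b$ of $(V-R)^{-1}$ is distributed like $z/(\sqrt Q-r_bz_b)$, where}
\begin{align}
Q=|z_b|^2+\sum_{c\ne b}T_c|z_c|^2 .
\end{align}

\textit{Proof.} Let $m=M-1$, and let the $m\times M$ matrix $\mathsf P$ delete component $b$. The column lies in the kernel of $L=\mathsf P(V-R)$. We find the distribution of this kernel by the Kac--Rice change of variables, which has been used for eigenvectors in Refs.~\cite{SI,Fyo}.

The determinant of $L_0=L\mathsf P^\dagger$ is a polynomial in $V$ that is nonzero at $V=1$, and hence almost surely. So the kernel is a line, and it contains one vector $y$ with $y_b=1$. The affine map $\mathsf Py\mapsto Ly$ has the real Jacobian $|\det L_0|^2$. The density of $\mathsf Py$ is therefore
\begin{align}
\Av{\delta(Ly)\,|\det L_0|^2}.\label{KR}
\end{align}
For fixed $y$, the vector $Vy$ is uniform on a sphere in $\mathbb C^M$. By Archimedes' theorem, $\mathsf PVy$ is uniform in the ball of radius $|y|$ in $\mathbb C^m$. The point $\mathsf PRy$ is interior to this ball, so $Ly$ has the density $m!/(\pi^m|y|^{2m})$ near zero. The mean of $|\det L_0|^2$ given $Ly$ is bounded and continuous. Thus Eq.~\eqref{KR} is justified by smoothing $\delta$, integrating against a compactly supported continuous function of $y$, and using bounded convergence.

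If $Ly=0$, the maximal minors of $L$ are $\pm y_c\det L_0$, so that $\det LL^\dagger=|y|^2|\det L_0|^2$ by the Cauchy--Binet formula. A uniformly distributed line has the density $m!/(\pi^m|y|^{2M})$ in our coordinates. Relative to it, the kernel has the density
\begin{align}
\Av{\det LL^\dagger\,\big|\,Ly=0}.\label{line}
\end{align}

To evaluate this, rescale to $|y|=1$ and condition on $Vy=u$, where $\mathsf Pu=\mathsf PRy=:\xi$. Let the columns of $X$ and $Y$ be orthonormal bases of $u^\perp$ and $y^\perp$. Then $VY=XU$ with $U$ Haar distributed on $U(m)$. Hence $\det LL^\dagger=|\det LY|^2=|\det(AU-B)|^2$ with $A=\mathsf PX$ and $B=\mathsf PRY$. The matrices
\begin{align*}
AA^\dagger=1-\xi\xi^\dagger,\qquad BB^\dagger=\mathsf PR^2\mathsf P^\dagger-\xi\xi^\dagger
\end{align*}
contain \emph{the same} term of rank one. By Eq.~\eqref{det}, the density \eqref{line} equals
\begin{align*}
M\!\int_0^1\!dv\,\Pi(v)\Bigl[1-\sum_{c\ne b}\frac{r_c^2|y_c|^2}{1-vT_c}\Bigr]
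=M\sum_cw_c|y_c|^2 ,
\end{align*}
where we used $1=\sum_c|y_c|^2$. This is the distribution of the line through $z$. We may therefore choose $z$ on the kernel, using only $L$ and independent randomness.

It remains to normalize. Since $\mathsf PVz=\mathsf PRz$ and $|Vz|=|z|$, we have $(Vz)_b=e^{i\theta}\sqrt Q$. Multiplying row $b$ of $V$ by a phase changes neither $L$ nor the Haar measure, so $\theta$ is uniform and independent of $z$. The vector $(V-R)z$ has the single nonzero entry $e^{i\theta}\sqrt Q-r_bz_b$, and the column is $z$ divided by this number. The phase $\theta$ can be absorbed in $z$. \hfill$\square$

\smallskip
\textit{Derivation of the universal Gaussian} --- The Proposition shows that, in distribution,
\begin{align}
\boxed{\ \zeta=\frac{z_a}{\sqrt{Q/\Theta}-r_bz_b/\sqrt\Theta}\ }\label{rep}
\end{align}
for every $M$ and all $T_c$. The phase of $z_a$ is uniform and independent of everything else. So the phase of $\zeta$ is uniform and independent of $\sigma$, and the constant phase omitted in Eq.~\eqref{start} is irrelevant.

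In each component of the mixture, $Q$ is a sum of independent variables, with mean between $\Theta$ and $\Theta+2$ and variance at most $\Theta+2$, while $\av{|z_b|^2}\le2$. The denominator in Eq.~\eqref{rep} thus tends to one in probability. The numerator is a standard complex Gaussian unless the index $a$ is chosen. As $\Pi(v)\le e^{-(\Theta-1)v}$, this has probability $w_a\le w_b\le1/(\Theta-1)$. Hence $\zeta$ tends to a standard complex Gaussian, which is Ericson's law.

\textit{Transition and higher order corrections} --- The same bound on $\Pi$ gives, for $c\neq b$,
\begin{align*}
0\le T_cw_b-w_c\le T_c\int_0^1\!dv\,v\,\Pi(v)\le\frac{T_c}{(\Theta-1)^2}.
\end{align*}
Summing over $c$ and using $\sum_cw_c=1$, we find
\begin{align}
w_b=\frac1\Theta+O(\Theta^{-2}),\quad w_c=\frac{T_c}{\Theta}+O(T_c\Theta^{-2}).\label{wasym}
\end{align}
The channels other than $a$ and $b$ enter Eq.~\eqref{rep} only through
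\begin{align}
\mu=\epsilon^2\sum_{c\ne a,b}T_c|z_c|^2,\qquad \epsilon=\Theta^{-1/2}.
\end{align}
Fix $\mu$ and substitute $z_b=\eta\sqrt{\mu+\epsilon^2T_a|z_a|^2}$. Solving Eq.~\eqref{rep} for $|z_a|^2$ gives
\begin{gather}
|z_a|^2=\mu h\sigma D,\qquad |z_b|^2=\mu h|\eta|^2,\label{subst}\\
D=\bigl|\sqrt{1+\epsilon^2|\eta|^2}-\epsilon r_b\eta\bigr|^2,\quad
h=\frac1{1-\epsilon^2T_a\sigma D}.\notag
\end{gather}
The change from $(|z_a|^2,z_b)$ to $(\sigma,\eta)$ is one to one onto the region $\epsilon^2T_a\sigma D<1$. Its Jacobian is $\mu h\cdot\mu h^2D$. Writing $\av{\cdot}_c$ for the average over $\mu$ in component $c$ of the mixture, we obtain the exact density
\begin{gather}
p(\sigma)=\sum_cw_c\Av{f_c(\epsilon,\mu)}_c,\label{exact}\\
f_c(\epsilon,\mu)=\int\frac{d^2\eta}{\pi}\,\omega_c\,\mu^2h^3D\,e^{-\mu h(|\eta|^2+\sigma D)}.\notag
\end{gather}
Here $\omega_a=|z_a|^2$ and $\omega_b=|z_b|^2$ are given by Eq.~\eqref{subst}, $\omega_c=1$ otherwise, and the integrand is zero outside the region. The substitution $\eta\to-\eta$ shows that $f_c$ is even in $\epsilon$. Taylor's formula at $(\epsilon,\mu)=(0,1)$ yields, for every fixed $J\ge1$,
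\begin{align}
\av{f_c}_c={}&\sum_{2j+l<2J}\frac{\av{(\mu-1)^l}_c}{(2j)!\,l!\,\Theta^{j}}\,
\partial_\epsilon^{2j}\partial_\mu^lf_c(0,1)\notag\\
&+O\bigl(\Theta^{-J}(1+\sigma)^{-K}\bigr),\label{taylor}
\end{align}
where $\av{(\mu-1)^l}_c=O(\Theta^{-\lceil l/2\rceil})$. \textit{Appendix C} proves both estimates; the constants and the threshold for $\Theta$ depend only on $J$ and $K$. Each derivative in Eq.~\eqref{taylor} is a Gaussian integral, equal to $e^{-\sigma}$ times a polynomial. Equations~\eqref{exact} and \eqref{taylor} give the transition to any order.

\textit{Cross--section distribution} --- Take $J=2$. For $c\ne a,b$ we have $f_c(0,\mu)=\mu e^{-\mu\sigma}$, whose first two derivatives at $\mu=1$ are
\begin{align*}
\phi_1=(1-\sigma)e^{-\sigma},\qquad\phi_2=(\sigma^2-2\sigma)e^{-\sigma}.
\end{align*}
The leading term of $p$ is $e^{-\sigma}$. The coefficient of $1/\Theta$ has four parts.

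(i) For $c\ne a,b$, we have $\av{\mu-1}_c=(T_c-T_a-T_b)/\Theta$ and $\av{(\mu-1)^2}_c=\tau/\Theta+O(\Theta^{-2})$. Weighted with Eq.~\eqref{wasym}, they give $(\tau-T_a-T_b)\phi_1+\tau\phi_2/2$.

(ii) At $\mu=h=1$ the integrand is $e^{-|\eta|^2}De^{-D\sigma}$, and $D-1=-2\epsilon r_b\mathrm{Re}\,\eta+\epsilon^2(1+r_b^2)|\eta|^2+O(\epsilon^3)$. This gives $(1+r_b^2)\phi_1+r_b^2\phi_2$.

(iii) The expansion $h=1+\epsilon^2T_a\sigma+O(\epsilon^3)$ multiplies the integrand by $1+\epsilon^2T_a\sigma(3-|\eta|^2-\sigma)$. This gives $-T_a\phi_2$.

(iv) The components $a$ and $b$ have weights of order $1/\Theta$, so only $f_a(0,1)=e^{-\sigma}-\phi_1$ and $f_b(0,1)=e^{-\sigma}$ matter. They give $-T_a\phi_1$.

With $r_b^2=1-T_b$, the four parts add up to
\begin{align}
\kappa\,(2\phi_1+\phi_2)=\kappa\,(\sigma^2-4\sigma+2)\,e^{-\sigma},
\end{align}
which proves Eq.~\eqref{p}. This form of the correction to a Rayleigh law, and its link to a fluctuating variance, are familiar from waves in random media~\cite{SK,KK}.

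The rest follows by integration. The density of $\zeta$ in the plane is $p(|\zeta|^2)/\pi$, and
\begin{align*}
(\sigma^2-4\sigma+2)\,e^{-\sigma}=\tfrac1{16}(\nabla^2)^2e^{-|\zeta|^2}.
\end{align*}
Integrating out one coordinate, with $K$ increased by one, gives
\begin{align*}
P(x)=\Bigl[1+\frac{\kappa\,\partial_x^4}{16\,\Theta}\Bigr]\frac{e^{-x^2}}{\sqrt\pi}
+O\bigl(\Theta^{-2}(1+x^2)^{-K}\bigr).
\end{align*}
This is Eq.~\eqref{P}. Integrating it against $x^{2n}$ and $e^{-ikx}$, with $K=n+1$, gives Eqs.~\eqref{mom} and \eqref{char}. The odd moments vanish because the phase of $\zeta$ is uniform. The Theorem is proved. \hfill$\square$

\textit{Validation against known results} --- Reference~\cite{KCDG} uses $g_c^+=2/T_c-1$ and the variable $\xi_s=\sqrt\Xi\,\mathrm{Re}\,S_{ab}$ or $\sqrt\Xi\,\mathrm{Im}\,S_{ab}$. In this notation, $\sigma=\widetilde\sigma_{ab}$ and
\begin{gather*}
x^2=\frac\pi2(g_a^++1)(g_b^++1)\,\xi_s^2,\\
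1-T_a-T_b=\frac{g_a^+g_b^+-g_a^+-g_b^+-3}{(g_a^++1)(g_b^++1)} .
\end{gather*}
With $\tau=0$, Eqs.~\eqref{p}--\eqref{char} are exactly the leading and subleading formulae of that work, including its values at the origin. Its exponential channel factor describes many weak channels, for which $\tau\to0$. More generally, $\tau$ can be absorbed in our error term whenever $\sum_cT_c^2$ stays bounded, for instance for a few strong channels and arbitrarily strong absorption.

If $\tau$ stays away from zero, it is needed at first order. For perfect coupling, $S$ itself is Haar distributed, $\Theta=M$, and the exact density is
\begin{align*}
p(\sigma)=\Bigl(1-\frac1M\Bigr)\Bigl(1-\frac\sigma M\Bigr)^{M-2},\quad 0\le\sigma<M.
\end{align*}
Its expansion agrees with Eq.~\eqref{p} for $\tau=1$, $\kappa=-1/2$. Omitting $\tau$ would double the correction. As a further check, $\kappa$ is symmetric in $a$ and $b$, although Eq.~\eqref{rep} treats the two channels differently.

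\textit{Conclusion} --- For $\beta=2$, the scattering amplitude is distributed like the ratio \eqref{rep}. Its numerator is already Gaussian with high probability, and its denominator averages over the open channels. The Ericson transition is the concentration of that denominator. This gives the results of Ref.~\cite{KCDG} with uniform pointwise error bounds, and extends the first correction to arbitrary couplings. The Proposition relies on the Haar measure of the full unitary group, and we make no claim about $\beta=1,4$.

\appendix
\onecolumngrid
\section{Endmatter}

\textit{Appendix A: From the Hamiltonian to the circular ensemble} --- We quote the following result of Ref.~\cite{FKN}, conjectured in Ref.~\cite{Brouwer}. Let $H$ belong to the GUE, let $E$ lie inside the semicircle, and fix $M$. As $N\to\infty$, an $M\times M$ diagonal block of $(E-H)^{-1}$ tends in distribution to $\lambda_0+\lambda K_0$. Here $\lambda_0$ and $\lambda>0$ are real constants, and the Hermitean matrix $K_0$ has a density proportional to $\det(1+K_0^2)^{-M}$. Equivalently, $iK_0=(1+U)(1-U)^{-1}$ with $U$ Haar distributed on $U(M)$; see Sec.~III of Ref.~\cite{Brouwer}.

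The passage to Eq.~\eqref{start} is the usual algebra~\cite{Brouwer}. We have $S=2\,[1+i\pi W^\dagger(E-H)^{-1}W]^{-1}-1$. Introduce the diagonal matrices
\begin{align*}
\gamma=\pi W^\dagger W,\qquad \alpha=\frac{1+i\lambda_0\gamma}{\lambda\gamma},\qquad
\rho=\frac{\alpha-1}{\alpha+1},\qquad t=\frac{2\,(\lambda\gamma)^{-1/2}}{\alpha+1}.
\end{align*}
By the unitary invariance of $H$, the limit of $S$ is
\begin{align}
2(\lambda\gamma)^{-1/2}(\alpha+iK_0)^{-1}(\lambda\gamma)^{-1/2}-1
=\frac{\alpha^*-1}{\alpha+1}-t\,(U^\dagger-\rho)^{-1}\,t .
\end{align}
The last term equals $t\sum_{j\ge0}U(\rho U)^j\,t$ and has mean zero. Hence $T_c=1-|\rho_c|^2=|t_c|^2$. Absorbing the phases of $\rho$ in $U^\dagger$ gives Eq.~\eqref{start}.

\medskip
\textit{Appendix B: Average of the determinant} --- Both sides of Eq.~\eqref{det} are continuous in $A$, and both are multiplied by $|\det C|^2$ under $(A,B)\to(CA,CB)$. So we may take $A=1$ and, by the singular value decomposition, $B$ diagonal. Expand in the principal minors of $U$,
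\begin{align*}
\det(U-B)=\sum_{I\subset\{1,\dots,m\}}\det U_I\prod_{j\notin I}(-B_{jj}).
\end{align*}
Multiplying a row of $U$ by a phase shows that different terms are orthogonal. The $\binom m{|I|}$ maximal minors in the rows $I$ have identically distributed squared moduli, which sum to one. Thus
\begin{align*}
\Av{|\det U_I|^2}=\binom m{|I|}^{-1}=(m+1)\int_0^1dv\,(1-v)^{|I|}v^{m-|I|}.
\end{align*}
Summation over $I$ gives $(m+1)\int_0^1dv\prod_j(1-v+v|B_{jj}|^2)$, which is Eq.~\eqref{det}.

\medskip
\textit{Appendix C: Remainder in Taylor's formula} --- Constants $C$ depend only on $K$ and on the order of the derivative in question. Let $|\epsilon|\le1$, $\mu>0$ and $\Lambda=h(|\eta|^2+\sigma D)$. In the region of integration, $h=1+\epsilon^2T_a\sigma Dh\ge1$ and $D\ge(\sqrt{1+|\eta|^2}-|\eta|)^2\ge1/(4+4|\eta|^2)$. Therefore
\begin{align*}
|\eta|^2\le\Lambda,\qquad h\le1+\Lambda,\qquad\sigma\le4\Lambda(1+\Lambda).
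\end{align*}
Any derivative in $(\epsilon,\mu)$ of the integrand in Eq.~\eqref{exact} is $e^{-\mu\Lambda}$ times a polynomial in $\epsilon,\mu,\sigma,|\eta|^2,h,D$ and the derivatives of $D$. The function $D$ and its derivatives grow at most polynomially in $|\eta|$. So the derivative of the integrand is bounded by
\begin{align*}
C(1+\mu)^C(1+\Lambda)^Ce^{-\mu\Lambda}\le C'(\mu+\mu^{-1})^{C'}(1+\sigma)^{-K}(1+|\eta|^2)^{-2}.
\end{align*}
It also tends to zero at the boundary of the region, where $\Lambda\to\infty$. Hence the integrand is smooth across that boundary, and we may differentiate under the integral. On the segment from $1$ to $\mu$, the function $\mu+\mu^{-1}$ is largest at $\mu$. The Taylor remainder of $f_c$ after total order $2J-1$ is thus at most
\begin{align}
C\,(\epsilon+|\mu-1|)^{2J}(\mu+\mu^{-1})^{C}(1+\sigma)^{-K}.\label{rem}
\end{align}

In each component of the mixture, $\Theta\mu$ is a linear combination of independent unit exponentials. The coefficients lie in $(0,1]$ and have a sum between $\Theta-2$ and $\Theta+1$. So $\mu-1$ has mean $O(\Theta^{-1})$, and its cumulant of order $l\ge2$ is $O(\Theta^{1-l})$. It follows that $\av{(\mu-1)^l}_c=O(\Theta^{-\lceil l/2\rceil})$. Bernoulli's inequality $1+Tq\ge(1+q)^T$, for $0\le T\le1$ and $q\ge0$, gives $\av{e^{-q\mu}}_c\le(1+q/\Theta)^{2-\Theta}$. Integration against $q^{l-1}/(l-1)!$ then gives
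\begin{align*}
\av{\mu^{-l}}_c\le\Theta^l\,\frac{\Gamma(\Theta-2-l)}{\Gamma(\Theta-2)}\le2^l\qquad\text{for }\Theta\ge2l+4 .
\end{align*}
By the Cauchy--Schwarz inequality, the average of \eqref{rem} is $O(\Theta^{-J}(1+\sigma)^{-K})$. This proves Eq.~\eqref{taylor}.

\end{document}
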